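# Exact Unlearning After Sequential Data Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Many curators pick training records one at a time, and each pick changes the odds of the next. Deleting one record can then replace the entire selection. How much of the corpus must a service keep in order to reproduce such a curator after $K$ deletions? We answer this question for three standard curators without changing their output distributions.

For $k$-means++ in any metric space, an explicit rule keeps at most $9k(K+1)$ records in expectation. It reproduces retraining exactly for every set of at most $K$ deletions. The bound does not depend on corpus size, dimension, or cluster separation. Every exact service, however it encodes its state, needs $k(K+1)$ records' worth of information on some corpus.

A general theorem for sequential samplers gives a fresh, exactly distributed selection after each adaptively chosen request. It costs one logarithmic factor for $k$-means++ and also gives near-optimal retention for randomly pivoted Cholesky.

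Greedy deduplication behaves differently. With one fixed random order, exponentially many records in $K$ can enter training. Rotating the order reduces retention to $(K+1)^2$ times the expected selection size, and this quadratic dependence is necessary.

## 1 Introduction

A curator often judges a record against what it has already chosen. The $k$-means++ rule favors records far from the current centers [1]. Randomly pivoted Cholesky favors records far from the current span [5, 11]. Greedy deduplication accepts a record only if no accepted record resembles it.

Three records show what this means for deletion. Suppose $a$ resembles $b$, and $b$ resembles $c$. Scanning in that order, greedy deduplication selects $\{a,c\}$. Once $a$ is withdrawn, it selects $\{b\}$. An excluded record has entered, and a surviving selected record has left. In a larger corpus, these changes propagate through every later decision.

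Write $D$ for the corpus, $F$ for the deleted records, $\mathcal C$ for the curator, and $\mathcal A$ for the learner. Jayraj, Sahoo, and Mittla [15] study the target

$$\mathcal A\bigl(\mathcal C(D\setminus F)\bigr),\qquad |F|\le K. \tag{1}$$

In their curator, each record has a fixed set of blockers, so counting blockers decides what to retain. Their analysis leaves out greedy selection and refitted clusters, where no such fixed sets are given.

**The practical question: can the corpus still be discarded?** After a run with $k$ picks, any of the $k$ may be deleted. Each choice starts a different run. Keeping every branch gives a bound of order $k^{K+1}$ records. Growth exponential in $K$ is unavoidable for some unlearning tasks [6]. We show that these three curators avoid it, provided their randomness is shared across branches in the right way.

**Three connected results.** First, $k$-means++ can be unlearned exactly from $O(kK)$ records, which is optimal (Theorems 2 and 8). Second, one parameter of a sequential sampler bounds the cost of returning fresh samples under adaptive requests (Theorem 3). Third, greedy deduplication needs a factor quadratic in $K$, and a single fixed order cannot attain it (Proposition 5, Theorems 6 and 8).

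| Curator | Guarantee | Expected records kept | Worst-case lower bound |
|---|---|---|---|
| $k$-means++ | same seed | $9k(K+1)$ | $k(K+1)$ |
| $k$-means++ | adaptive | $O(kK\log(2kK))$ | $k(K+1)$ |
| Pivoted Cholesky | same seed or adaptive | $O(\gamma kK\log(\gamma kK))$ | $\Omega(kK)$ |
| Greedy deduplication | in law | $(K+1)^2\mu$ | $\Omega(K^2\mu)$ |

Here $\gamma$ is the logarithm of a condition number, and $\mu$ is the expected selection size. The last lower bound allows directed blocking. For symmetric similarity it loses a factor $O(\log^4K)$.

**Position of the contribution.** Deletion for $k$-means was the main example of Ginart et al. [13]. Their methods, and the later method for $k$-means++ in [22], return to the stored data when a deletion matters. We know of no earlier exact method for unmodified $k$-means++ with retention independent of corpus size. The exponential race that implements our samplers is known [20, 24]. The retention bounds are our contribution. Section 8 gives further comparisons.

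## 2 From a sampling law to a retention rule

### 2.1 Sequential selection rules

The corpus has $n$ records. Each has an identifier, fixed features, and a payload such as its text or label. The deletion budget is $K\ge1$.

A *sequential sampler* assigns a weight $w(x\mid S)\ge0$ that depends only on the record $x$ and the sequence $S$ picked so far. Picked records have weight zero. Each step picks a record with probability proportional to its weight. The run ends after $k$ picks, or when all weights vanish. We study three cases.

- **Distance sampling.** Fix a metric $d$ on features and an exponent $z\ge1$. Put $w(x\mid\varnothing)=1$, and otherwise $w(x\mid S)=d(x,S)^z$. The case $z=2$ is $k$-means++.
- **Randomly pivoted Cholesky.** Features are vectors, possibly in a kernel feature space. Put $w(x\mid S)=\operatorname{dist}(x,\operatorname{span}S)^2$.
- **Greedy filtering.** Weights are zero or one, and a zero weight stays zero as $S$ grows. There is no cap on the number of picks. In *greedy deduplication*, an unpicked record loses its weight when a picked record blocks it. Blocking may be symmetric, as for similarity, or directed, as for containment.

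### 2.2 What the service must return

The service builds a state from $D$ and then loses access to $D$. On request it returns the selected records with their payloads. Any learner can then be fitted to obtain (1). We use three guarantees.

- It is *exact in law* if, for each fixed $F$ with $|F|\le K$, its answer has the distribution of $\mathcal C(D\setminus F)$.
- It is *seed-exact* if, for all such $F$ at once, its answer equals a rerun on $D\setminus F$ with the original random seeds.
- It is *adaptively exact for $Q$ rounds* if it answers requests $F_1\subseteq\dots\subseteq F_Q$, with $|F_Q|\le K$, that may depend on earlier answers. Given the earlier answers and the requests so far, answer $j$ must have the law of $\mathcal C(D\setminus F_j)$.

Each of the last two guarantees implies the first. None permits a failure probability. Our upper bounds count retained records, in expectation over the seeds, and their requests carry only identifiers. Theorem 8 counts bits in an arbitrary encoding and lets requests carry the deleted payloads.

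### 2.3 Which records can still be picked?

Give each record an independent *threshold* $\xi_x\sim\mathrm{Exp}(1)$, and run the sampler in continuous time. With $S_t$ the picks made by time $t$, record $x$ accumulates *exposure*

$$H_x(t)=\int_0^t w(x\mid S_u)\,du .$$

It is picked when its exposure reaches its threshold. Ties have probability zero, and we ignore them. Write $\mathcal C_\xi(U)$ for the result of this *race* on $U\subseteq D$.

**Lemma 1 (The race).**

(a) Given the picks and pick times so far, the remainders $\xi_x-H_x$ of unpicked records are independent $\mathrm{Exp}(1)$ variables. The race has the law of the sequential sampler.

(b) If $\mathcal C_\xi(U)\subseteq R\subseteq U$, then $\mathcal C_\xi(R)=\mathcal C_\xi(U)$.

*Proof.* Suppose the remainders are independent $\mathrm{Exp}(1)$ variables. The times needed to exhaust them are independent exponentials with rates $w(x\mid S)$. The first to finish is $x$ with probability proportional to its rate. Memorylessness restores the hypothesis for the other records, so (a) follows by induction.

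For (b), induct on the picks. Records in $R$ have equal exposures in both races, and the next winner in $U$ belongs to $R$. ∎

Define the *eligible set*

$$\mathcal E(D,K)=\bigcup_{|F|\le K}\mathcal C_\xi(D\setminus F).$$

By Lemma 1(b), any $R\supseteq\mathcal E(D,K)$ is a seed-exact state, because

$$\mathcal C_\xi(R\setminus F)=\mathcal C_\xi(D\setminus F)\qquad(|F|\le K). \tag{2}$$

Repair reads only the retained records and their thresholds. In particular, it needs no sum of weights over discarded records.

Applying (2) to every continuation gives

$$\mathcal E(R\setminus F,K-|F|)=\mathcal E(D\setminus F,K-|F|). \tag{3}$$

Thus the remaining-budget state identity of [15] has an analogue for every sequential sampler. The remaining task is to bound the size of $\mathcal E$.

## 3 Building an exact summary for $k$-means++

### 3.1 From exposures to blockers

The idea is that nearby records accumulate similar exposures, whichever centers are picked. A record therefore cannot win while a nearby record with a much smaller threshold survives. This gives fixed blocker sets, although the curator has none.

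If $k=1$, keep the $K+1$ records with the smallest thresholds. If $n<k(K+1)$, keep everything. Otherwise put $r_x=\xi_x^{1/z}$, and call $y$ *earlier* than $x$ when $r_y<r_x$.

1. Let $b_x$ be the distance from $x$ to its $(K+1)$-st nearest earlier record. Put $b_x=\infty$ if there is no such record. The *score* of $x$ is $s_x=b_x/r_x$.
2. Let $\rho$ be the $k(K+1)$-th largest score. It is finite, since only $K+1$ scores are infinite.
3. Define
$$B(x)=\{y:\ r_y<r_x,\ \ 2\,d(x,y)\le\rho\,(r_x-r_y)\}.$$
4. Keep $R=\{x:|B(x)|\le K\}$.

**Worked example: two groups on a line.** Take $k=2$ and $K=1$. Place six records at $0,10,0,10,1,9$, with $r$-values $1,\dots,6$. Their scores are $\infty,\infty,10/3,5/2,1/5,1/6$, so $\rho=5/2$. Both records at $0$ block the record at $1$. Both records at $10$ block the record at $9$. The rule keeps the first four.

### 3.2 One scale serves every request

**Theorem 2 (Optimal-order retention for distance sampling).** For every corpus in every metric space, $R\supseteq\mathcal E(D,K)$ and

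$$\mathbb E|R|\le 3^z\,k(K+1).$$

In particular, $k$-means++ has a seed-exact service that keeps at most $9k(K+1)$ records in expectation.

*Proof.* The two special cases are immediate. Assume $k\ge2$, and put $m=k(K+1)\le n$.

*Every eligible record is kept.* Let $x$ be picked in the race on $D\setminus F$, with $|F|\le K$. We show that $B(x)\subseteq F$. If $x$ is the first pick, every earlier record is in $F$, and we are done.

Otherwise let $t_1$ be the time of the first pick and $t$ the time at which $x$ is picked. Put $\tau=(t-t_1)^{1/z}$. Let $S$ be the at most $k-1$ centers picked before $x$. For each survivor $y$, put

$$a_y=H_y(t)^{1/z}=\Bigl(t_1+\int_{t_1}^t d(y,S_u)^z\,du\Bigr)^{1/z}.$$

Exposure never exceeds the threshold, so $a_y\le r_y$, and $a_x=r_x$. Distances to the centers only decrease. Hence

$$\tau\,d(y,S)\le a_y\le r_y. \tag{4}$$

Also $|d(x,S_u)-d(y,S_u)|\le d(x,y)$ for $u\ge t_1$, and the weights agree before $t_1$. Minkowski's inequality gives

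$$r_x=a_x\le a_y+\tau\,d(x,y)\le r_y+\tau\,d(x,y). \tag{5}$$

Group the survivors by their nearest center in $S$. Call a record *exceptional* if it is deleted or is among the $K+1$ earliest of its group. There are at most

$$K+(k-1)(K+1)=m-1$$

exceptional records. Any other record $v$ has $K+1$ earlier records $y$ in its group. By (4), each satisfies $\tau d(v,y)\le r_v+r_y<2r_v$. Thus $\tau s_v<2$. One of the $m$ largest scores belongs to such a record, so $\tau\rho<2$.

If some $y\in B(x)$ survived, (5) would give

$$r_x-r_y\le\tau\,d(x,y)\le\tfrac{\tau\rho}{2}(r_x-r_y)<r_x-r_y.$$

This is impossible. Hence $B(x)\subseteq F$ and $x\in R$.

*Few records are kept.* Define

$$\mathrm{Top}(\xi)=\{x:\text{at most $m$ records $v$ have }s_v\ge s_x\}.$$

Considering its lowest-scoring member shows that $|\mathrm{Top}(\xi)|\le m$.

Fix $x$. Obtain $\xi'$ by replacing $r_x$ with $r_x/3$, and write $s'$ for the new scores. The symbols $\rho$, $B$, and $R$ still refer to $\xi$. We claim that

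$$x\in R\ \Longrightarrow\ x\in\mathrm{Top}(\xi'). \tag{6}$$

Suppose $s'_x\le\rho$. Then $K+1$ records $y$ have $r_y<r_x/3$ and $d(x,y)\le\rho r_x/3$. Each satisfies $2d(x,y)\le\rho(r_x-r_y)$, so $x\notin R$. Therefore $x\in R$ implies $s'_x>\rho$.

For $v\ne x$, the change can only enlarge the set of earlier records, so $s'_v\le s_v$. At most $m-1$ records have $s_v>\rho$. This proves (6).

The variable $\xi'_x=\xi_x/3^z$ has density $3^ze^{-3^zu}\le3^ze^{-u}$. The other thresholds are unchanged. Consequently

$$\Pr[x\in R]\le 3^z\Pr[x\in\mathrm{Top}(\xi)].$$

Summing over $x$ completes the proof. ∎

### 3.3 Construction and repair costs

Building $R$ takes $O(n^2)$ distance evaluations and arithmetic operations. A request is answered by running the race on $R\setminus F$. This takes $O(k|R|)$ operations, which is $O(k^2K)$ in expectation for fixed $z$. The bound holds even when every request deletes a current center.

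## 4 Answering adaptive requests with fresh samples

A requester who sees the selection learns something about the seeds. Seed-exact repair still equals retraining with those seeds, but its conditional law can be biased. Independent states for all $K+1$ releases would remove the bias at $K+1$ times the cost. We show that the releases can share their records.

### 4.1 Carry the exposures forward

Run $Q$ races in succession. Each begins with an empty selection, but exposures carry over between rounds. When a record is picked, raise its threshold by a new independent $\mathrm{Exp}(1)$ variable. All these variables are drawn in advance. A deleted record has weight zero from its deletion round onward.

The proof of Lemma 1(a) still applies. Given the history of picks and times, all remainders are independent $\mathrm{Exp}(1)$ variables. Each round is therefore a fresh sample, even when its request depends on earlier rounds.

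A *schedule* is a set of at most $K$ records together with a deletion round for each. Let $\mathcal E_Q$ contain every record picked under some schedule, so that $\mathcal E_1=\mathcal E(D,K)$. As in Lemma 1(b), keeping $\mathcal E_Q$ reproduces every schedule. This service is adaptively exact.

### 4.2 One parameter bounds the state

Let $p(x)$ be the largest probability that the rest of a run picks $x$. The maximum is over all $F$ with $|F|\le K$ and all partial runs on $D\setminus F$.

**Theorem 3 (Adaptive retention).** Consider any sequential sampler, and let $c\ge1$ satisfy

$$\sum_{x\in D}\min\Bigl\{p(x),\frac1{K+1}\Bigr\}\le c.$$

Then

$$\mathbb E|\mathcal E_Q|\le16c\,\bigl(Q+(K+1)\ln(8Qc)\bigr).$$

*Proof.* Records with $p(x)=0$ are never picked and may be ignored. For $L\ge K+1$, the hypothesis gives

$$\sum_x\min\{1,Lp(x)\}\le cL,\qquad \sum_xp(x)\le c(K+1). \tag{7}$$

Call a pick of $x$ *late* if its total exposure at that moment exceeds $Lp(x)$. Let $\mathcal B_L$ be the event that some schedule has a late pick. A record is first picked at exposure $\xi_x$. Outside $\mathcal B_L$, therefore,

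$$\mathcal E_Q\subseteq N_L:=\{x:\xi_x\le Lp(x)\},\qquad\text{and}\qquad \mathbb E|N_L|\le cL.$$

*A fixed schedule rarely has a late pick.* Consider a state with total weight $W$. The expected exposure of $x$ before the next pick is $w(x\mid S)/W$, which is also its probability of being that pick. From any state, its expected further exposure in the round is thus at most $p(x)$.

Let $X$ be the exposure of $x$ during one round. Write $X^j$ as $j!$ times an integral over ordered times. Applying the Markov property successively gives $\mathbb E[X^j\mid\text{past}]\le j!\,p(x)^j$. This is Khas'minskii's argument [17]. Summing the exponential series gives $\mathbb E[e^{X/(2p(x))}\mid\text{past}]\le2$.

The final exposure $H_x$ therefore satisfies $\mathbb Ee^{H_x/(2p(x))}\le2^Q$. Picks of $x$ occur at rate one per unit of exposure. Using $u_+\le e^{u-1}$, the expected number of its late picks is

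$$\mathbb E\,(H_x-Lp(x))_+\le p(x)\,2^Qe^{-L/2}.$$

By (7), a fixed schedule has a late pick with probability at most

$$c(K+1)\,2^Qe^{-L/2}. \tag{8}$$

*Only some schedules matter.* Call a schedule *relevant* if each deleted record $y$ has remainder at most $Lp(y)$ when it is deleted. We claim that on $\mathcal B_L$ some relevant schedule has a late pick.

Let $\sigma^*$ have a late pick, and start with the empty schedule $\sigma$. Find the first pick under $\sigma$ that is late, or that picks a record already deleted in that round under $\sigma^*$. Such a pick exists. Otherwise the two histories would coincide, as in Lemma 1(b), and neither would have a late pick.

If this pick is late, stop. Otherwise add its record $y$ to $\sigma$, deleting it at the start of the current round. Its remainder at that time is at most its total exposure at the pick, hence at most $Lp(y)$.

A record is picked at most once per round, so the addition changes no preceding pick. The remainders of previously added records are also unchanged. Each addition uses a new record of $\sigma^*$ and deletes it no earlier than $\sigma^*$ does. After at most $K$ additions we stop, which proves the claim.

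*Summing over schedules.* For a fixed schedule, a deleted record's remainder stays frozen. Given the whole history, these remainders are independent $\mathrm{Exp}(1)$ variables. The conditional probability of relevance is thus at most $\prod_y\min\{1,Lp(y)\}$, with the product over deleted records.

Each deleted record has $Q$ possible deletion rounds. By (7), the sum of these products over all schedules is at most

$$\sum_{j\le K}\frac{(QcL)^j}{j!}\le(4Qc)^Ke^{L/4}.$$

Put $L_0=8(Q+(K+1)\ln(8Qc))$. Multiplying by (8) and using $K+1\le2^K$ gives

$$\Pr[\mathcal B_L]\le(8Qc)^{K+1}2^Qe^{-L/4}\le e^{-L/8}\qquad(L\ge L_0).$$

Finally, put $L_i=2^iL_0$. Since $|N_L|$ is a sum of independent indicators, $\mathbb E|N_L|^2\le(2cL)^2$. Consider the first $i$ for which $\mathcal B_{L_i}$ fails, and apply Cauchy–Schwarz:

$$\mathbb E|\mathcal E_Q|\le cL_0+\sum_{i\ge0}2cL_{i+1}e^{-L_i/16}\le2cL_0.$$

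The last step uses $L_0>41$. ∎

### 4.3 Clustering and kernel landmarks

For vector features, define

$$\Phi_{\rm sub}=\min_{|F|\le K}\ \min_{\dim V\le k}\ \sum_{y\notin F}\operatorname{dist}(y,V)^2,\qquad 
\gamma=2+\ln\Bigl(1+\frac{k\sum_y\|y\|^2}{\Phi_{\rm sub}}\Bigr),$$

where $V$ ranges over linear subspaces.

**Corollary 4 (Near-optimal adaptive retention).** Theorem 3 applies with $c=4\cdot3^zk$ for distance sampling. If $\Phi_{\rm sub}>0$, it applies with $c=40\gamma k$ for randomly pivoted Cholesky. For $Q\le K+1$, expected retention is therefore $O(kK\log(2kK))$ for $k$-means++ and $O(\gamma kK\log(\gamma kK))$ for pivoted Cholesky.

*Proof.* Appendix A treats pivoted Cholesky. For distance sampling, let $\Phi$ be the least value of $\sum_{y\notin F}d(y,C)^z$ over $|F|\le K$ and nonempty $C\subseteq D$ with $|C|\le k$. Fix a minimizer and its clusters.

Consider a cluster with center $o$, size $N\ge4K$, and cost $\Phi_o$. At least $N/2$ of its members satisfy $d(y,o)^z\le2\Phi_o/N$. At least $N/4$ of those survive any request.

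Continue any partial run with fresh thresholds. Among these survivors, let $y$ have the least threshold, so $\mathbb E\xi_y\le4/N$. Let $T$ be the remaining duration of the run, counting only time after the first center. During that time the total weight is at least $\Phi$. Hence $\mathbb ET\le k/\Phi$.

For a surviving member $x$ of the cluster, the argument for (5) bounds its further exposure by

$$3^{z-1}\bigl(\xi_y+T\,d(x,o)^z+2T\Phi_o/N\bigr).$$

Expected exposure equals pick probability, so

$$p(x)\le3^{z-1}\Bigl(\frac4N+\frac{k\,d(x,o)^z}{\Phi}+\frac{2k\Phi_o}{N\Phi}\Bigr).$$

If $\Phi=0$, the terms containing $T$ vanish, and the last two terms are omitted.

These bounds sum to at most $7\cdot3^{z-1}k$ over the large clusters. Small clusters and outliers contain at most $5kK$ records. Each contributes at most $1/(K+1)$ to the sum in Theorem 3. The total is at most $4\cdot3^zk$. ∎

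## 5 Why greedy deduplication needs more than one order

For greedy filtering, the race scans records in increasing order of threshold. This is the usual implementation that orders records by a random hash of their identifiers.

### 5.1 A fixed order exposes exponentially many records

**Proposition 5 (The cost of one order).** Let $m=\lfloor K/4\rfloor\ge1$. There is a similarity graph on $(2m+1)2^m$ records in which every selection has at most $m+1$ records, but $\mathbb E|\mathcal E(D,K)|\ge2^{m-1}$.

*Proof.* Take $m$ disjoint cliques. Each has $2^m$ records of type 0 and $2^m$ of type 1. Add a clique of probes $v_q$, one for each $q\in\{0,1\}^m$. Join $v_q$ to the records in clique $i$ whose type differs from $q_i$. The graph is covered by $m+1$ cliques.

Fix $q$, and let $u_i$ be the first record of type $q_i$ in clique $i$. For each $i$, delete the records of clique $i$ that precede $u_i$. Also delete every probe other than $v_q$ that precedes some $u_i$.

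Each of these two groups has expected size at most $m2^m/(2^m+1)<m$. By Markov's inequality, the request fits the budget with probability at least $1/2$.

After the request, every $u_i$ is selected. Together they block every other survivor except $v_q$, so $v_q$ is selected. Summing over $q$ proves the claim. ∎

### 5.2 Rotate to an untouched opening

Exactness in law lets the service change the order after a request. Give each identifier an independent uniform priority $u_x\in[0,1)$. These priorities are public coins, independent of the data.

For $i=0,\dots,K$, let *order $i$* sort records by $(u_x-\frac{i}{K+1})\bmod1$. Its *opening* consists of the records whose rotated priority is below $1/(K+1)$. The $K+1$ openings are disjoint.

For each $i$, scan the opening and keep its picks $J_i$. Also keep the set $U_i$ of records outside the opening that still have weight one after $J_i$.

On request $F$, choose the first $i$ whose opening misses $F$. Start from $J_i$ and continue the scan through $U_i\setminus F$ in order $i$.

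**Theorem 6 (Quadratic retention for greedy filtering).** This service is exact in law for every greedy filtering rule. It keeps at most $(K+1)^2\mu$ records in expectation, where $\mu=\mathbb E|\mathcal C(D)|$.

*Proof.* Some opening misses $F$, because $|F|\le K$. Deletion does not change the scan of that opening. Records of weight zero after $J_i$ can never be picked later. The answer therefore equals the full scan of $D\setminus F$ in order $i$.

The index $i$ depends only on the priorities of records in $F$. Given those priorities, the survivors' rotated priorities are independent and uniform. The answer thus has the required law.

For the size, let $q_x(t)$ be the probability that $x$ has weight one after the other records with priority below $t$ are scanned. This function is nonincreasing, and $\Pr[x\in\mathcal C(D)]=\int_0^1q_x$. With $\theta=1/(K+1)$,

$$\Pr[x\in J_i\cup U_i]=\int_0^\theta q_x+(1-\theta)q_x(\theta)\le\frac1\theta\int_0^\theta q_x\le(K+1)\Pr[x\in\mathcal C(D)].$$

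Sum over $x$ and $i$. ∎

On the graph of Proposition 5, this service keeps $O(K^3)$ records in expectation. Two implementations of one sampling law can therefore differ exponentially in retention.

## 6 Why the deletion budget requires this much information

### 6.1 From repeated requests to an information bound

Fix public features and blocking relations. Give some records independent uniform $b$-bit payloads, and make the other payloads public. Selection does not depend on payloads.

An *extraction* sends allowed requests to separate copies of the initial state. It may supply only payloads that are public or that it has already received.

**Lemma 7 (Extraction).** Suppose an extraction obtains $N$ distinct private payloads whenever every answer is a possible output of the curator. Then the state of any service exact in law has entropy at least $Nb$, given the public coins.

*Proof.* Draw the repair coins for every possible request in advance. There are finitely many requests and payload assignments. Almost surely, every answer is therefore a possible output.

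The state and coins determine $N$ private payloads and their identifiers. If there are $n'$ private payloads, the others have entropy at most $(n'-N)b$. The coins are independent of the payloads, so

$$n'b\le H(\text{state}\mid\text{coins})+(n'-N)b.$$

Conditioning on the public coins alone cannot decrease the entropy of the state. ∎

### 6.2 Linear and quadratic lower bounds

**Theorem 8 (Necessary retention).** There are instances on which every service exact in law needs the following amounts of information.

(a) For distance sampling and pivoted Cholesky: $k(K+1)b$ bits.

(b) For directed greedy deduplication, with any $K\ge10$ and integer $g\ge1$: at least $g\lfloor K/2\rfloor^2b/2$ bits, on a corpus with $\mu\le4g$.

(c) For symmetric greedy deduplication, with large $K$ and any integer $g\ge1$: $\Omega(gK^2b/\log^2K)$ bits, on a corpus with $\mu=O(g\log^2K)$.

*Proof.* (a) Place $K+1$ records at each of $k$ orthonormal vectors. After any allowed request, both samplers return one record from each group. Within a group, start from the empty request and repeatedly add the returned record to the request. This extracts all $K+1$ payloads. Repeat for each group and apply Lemma 7.

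(b) Put $h=\lfloor K/2\rfloor$. We build one component from an integer $m\ge5$ and a large integer $M$.

Let $X=[m]\times[M]$, viewed as $m$ columns of records. Let $A$ be a set of $|X|^2$ further records. Assign each $a\in A$ a set $U_a\subseteq X$ with one point in each column, such that

$$\text{any $h$ distinct records of $A$ cover at least $hm/2$ points.} \tag{9}$$

To see that this is possible, choose all points independently and uniformly. For a fixed $h$-tuple of records, each of the $hm$ choices repeats an earlier point with probability at most $h/M$. So (9) fails with probability at most

$$(mM)^{2h}\,2^{hm}\,(h/M)^{hm/2}.$$

This tends to zero as $M\to\infty$, because $m\ge5$.

Records of $A$ block one another. Each $a\in A$ and each $x\in X\setminus U_a$ block each other. Add a set $Z$ of $h$ mutually blocking records with public payloads. Every record of $Z$ blocks all of $X$, but not conversely. There are no other relations. Take $m=h$.

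*The selection is small.* It contains at most one record of $A$ and one of $Z$. Let $a^*$ be the first record of $A$. Some record of $X$ precedes $a^*$ with probability at most $1/|X|$. That event contributes at most one expected pick from $X$.

Otherwise $a^*$ is picked, and a picked $x$ must lie in $U_{a^*}$ and precede all of $Z$. The expected number of such records is $m/(h+1)<1$. The expected selection size is thus at most four.

*Many payloads can be extracted.* Delete $Z$ and fewer than $h$ records of $A$. The surviving relation is symmetric, so the answer is a maximal independent set. It is either $X$ or $\{a\}\cup U_a$ for a surviving $a$.

In the second case, add $a$ to the request and repeat. After at most $h$ answers, (9) shows that at least $hm/2$ payloads have been obtained. Every request has size at most $2h\le K$.

Take $g$ disjoint components, extract from each in turn, and apply Lemma 7.

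(c) Appendix B replaces $Z$ by symmetric blockers. ∎

The instance in (a) has $\Phi_{\rm sub}=0$. For services that return records from a retained subset, the obstruction persists with $\gamma=O(\log(2kK))$. Add $2(k+K)$ equal-length vectors in new orthogonal directions, with total squared norm $1/(2k)$. Then $\Phi_{\rm sub}\ge1/(4k)$.

After any allowed request, each step of pivoted Cholesky picks a new vector with probability at most $1/(2k)$. The lone survivor of a group is therefore picked with probability at least $1/2$. Expected retention is at least $k(K+1)/2$.

## 7 What the bounds mean for a training service

**The curator keeps its statistical guarantees.** Euclidean $k$-means++ has expected cost at most $8(\ln k+2)$ times the optimum [1]. By Corollary 4, this holds on the surviving corpus after each adaptive request, conditionally on all earlier releases. The service need not hold that corpus.

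**The meaning of retraining affects storage.** For $k$-means++, replaying the original thresholds is within a factor nine of the best worst-case retention. For greedy deduplication, replaying the original order can cost exponentially more than reproducing its law. This choice has to be made before records are discarded.

## 8 Related work

**Curation and clustering under deletion.** Cao and Yang [3] unlearn pipelines expressed through sums. Jayraj, Sahoo, and Mittla [15] give the blocker-count rule and state identity for raw-neighbor suppression. Theorem 2 applies their counting rule to blockers derived from the race. Ginart et al. [13] modify $k$-means to make deletion fast. Pan et al. [22] resample $k$-means++ centers from the surviving data. Gupta et al. [14] identify the difficulty posed by adaptive requests.

**Storage for unlearning.** Ghazi et al. [12] and Cherapanamjeri et al. [6] study the space complexity of unlearning hypothesis classes. For halfspace realizability, [6] proves lower bounds whose exponent grows with the deletion budget. Radić et al. [23] bound the memorization needed for specified learners. Lu et al. [18] save memory by comparing with retraining on a retained core set. Our comparison is with retraining on all survivors.

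**Races and small summaries.** Exponential thresholds on accumulated exposure appear in Sellke's epidemic construction [24]. Makarychev, Reddy, and Shan [20] use an exponential race to parallelize $k$-means++. Our bounds on $p(x)$ follow the style of sensitivity and multi-objective sampling [8]. Deletion-robust summaries [16, 21] preserve an objective value approximately. Mahabadi et al. [19] approximately simulate residual sampling in turnstile streams, where deletions supply their data. Here the selected records and their law are reproduced exactly.

Appendix A uses a continuous-time form of the expected-residual argument of [5]. It combines this with ridge leverage scores [10] and the uniform-subsampling idea of [9].

**Random greedy selection.** One fixed update changes a random greedy independent set only slightly in expectation [4]. Proposition 5 shows that the union over requests can nevertheless be large. The sparsifying effect of a random prefix is a standard tool [2, 7]. Theorem 6 uses disjoint prefixes to obtain repair with no failure event.

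## 9 Conclusion

Sequential selection does not force a service to keep its corpus. For $k$-means++, exact repair after $K$ deletions needs $\Theta(kK)$ records in the worst case, and adaptive exactness costs at most one more logarithmic factor. For greedy filtering, the worst-case cost is $\Theta(K^2)$ times the expected selection size.

## Appendix A: The pivoted Cholesky bound

Write $\Phi=\Phi_{\rm sub}$, $\lambda=\Phi/k$, and $A_U=\sum_{y\in U}yy^\top$. We work in the finite-dimensional span of the corpus.

**The expected residual.** Fix $F$ and put $A=A_{D\setminus F}$. Start from any partial run, and for the analysis let the race continue beyond $k$ picks. Let $P_t$ project onto the orthogonal complement of the picks, and put $M_t=\mathbb EP_t$.

Record $y$ is picked at rate $\|Py\|^2$. Picking it subtracts $Pyy^\top P/\|Py\|^2$ from $P$. Since $\mathbb E[(P_t-M_t)A(P_t-M_t)]\succeq0$,

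$$M_t'=-\mathbb E[P_tAP_t]\preceq-M_tAM_t.$$

The matrix $M_t$ is supported on $W=\operatorname{range}P_0$. It is positive definite there, since with positive probability no pick has occurred. On $W$ we obtain $(M_t^{-1})'\succeq P_0AP_0$. Integrating gives

$$\mathbb E\|P_tx\|^2=\sup_{v\in W}\bigl(2x^\top v-v^\top M_t^{-1}v\bigr)\le x^\top(I+tA)^{-1}x. \tag{10}$$

**The pick probability.** Before the $k$-th pick, the total weight is at least $\Phi$. From any state, the expected time left until that pick is at most $k/\Phi=1/\lambda$.

Residual norms only decrease. Splitting the exposure at time $1/\lambda$ and using (10), the probability of picking a survivor $x$ is at most

$$\int_0^{1/\lambda}x^\top(I+tA)^{-1}x\,dt+x^\top(A+\lambda I)^{-1}x.$$

For each eigenvalue $a$ of $A$, interpreting $a=0$ by continuity,

$$\frac{\ln(1+a/\lambda)}a+\frac1{a+\lambda}\le\frac{2+\ln(1+a/\lambda)}{a+\lambda}\le\frac\gamma{a+\lambda}.$$

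Thus $p(x)\le\gamma\ell_x$, where

$$\ell_x=\max_{|F|\le K,\ x\notin F}x^\top(A_{D\setminus F}+\lambda I)^{-1}x.$$

**Summing the scores.** Sample each record into $U$ independently with probability $\theta=1/(2K+2)$. Define

$$Y=\sum_{x\in U}x^\top(A_U+\theta\lambda I)^{-1}x=\operatorname{tr}\bigl(A_U(A_U+\theta\lambda I)^{-1}\bigr).$$

Let $F_0$ and $V_0$ attain $\Phi$. The matrix inside the trace is at most $I$ and at most $A_U/(\theta\lambda)$. Use the first bound on $V_0+\operatorname{span}(U\cap F_0)$ and the second on its orthogonal complement. This gives

$$\mathbb EY\le k+\theta K+\Phi/\lambda\le5k/2.$$

For a lower bound on $\mathbb EY$, fix $x\ne0$ and its maximizing $F$. Put $v=(A_{D\setminus F}+\lambda I)^{-1}x$ and $G=A_{U\setminus\{x\}}+\theta\lambda I$. Condition on $x\in U$.

With probability at least $1/2$, the sample misses $F$. Given this, $\mathbb E[v^\top Gv]\le\theta\ell_x$. So $v^\top Gv\le2\theta\ell_x$ with probability at least $1/4$ in all. In that case, Cauchy–Schwarz gives

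$$x^\top G^{-1}x\ge\frac{(x^\top v)^2}{v^\top Gv}\ge(K+1)\ell_x.$$

By the Sherman–Morrison formula, $x$ then contributes at least $\frac12\min\{1,(K+1)\ell_x\}$ to $Y$. Therefore

$$\mathbb EY\ge\frac1{16}\sum_x\min\Bigl\{\ell_x,\frac1{K+1}\Bigr\}.$$

The sum is at most $40k$. Since $p(x)\le\gamma\ell_x$ and $\gamma\ge1$, we may take $c=40\gamma k$. ∎

## Appendix B: Symmetric blockers

We prove Theorem 8(c). Keep $h=\lfloor K/2\rfloor$, and set

$$\Lambda=\lceil\ln K\rceil,\quad \ell=50\Lambda^2,\quad s=\lfloor h/\ell\rfloor,\quad m=\lfloor s/2\rfloor,\quad t=2\Lambda/s.$$

For large $K$, we have $m\ge5$ and $t<1$. Build $A$ and $X$ as in part (b), with this value of $m$.

Let $Z$ consist of $\ell$ disjoint cliques of size $s$. Independently for each record of $Z$ and each column, join the record to the whole column with probability $\theta=1/(8\Lambda+1)$. All edges are symmetric.

Since $|Z|\le h$, the extraction in part (b) still obtains $hm/2=\Omega(K^2/\Lambda^2)$ payloads. It remains to bound the expected selection size.

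Use independent uniform priorities in $[0,1]$. At most $1+\ell$ picks lie in $A\cup Z$. As before, the event that a record of $X$ precedes $a^*$ contributes at most one expected pick. Outside that event, only the $m$ points of $U_{a^*}$ can be picked from $X$.

Call a column *early* if its point of $U_{a^*}$ has priority at most $t$. Since $mt\le\Lambda$, more than $8\Lambda$ columns are early with probability at most $(e/8)^{8\Lambda}\le K^{-8}$.

Call the first record in each clique of $Z$ its *leader*. Some leader has priority above $t$ with probability at most $\ell e^{-st}\le\ell K^{-2}$.

Fix priorities avoiding these three events, and consider a column that is not early. Each leader is independently joined to that column, and to no early column, with probability at least

$$\theta(1-\theta)^{8\Lambda}\ge\theta/e\ge1/(25\Lambda).$$

Such a leader has no previously picked neighbor. It is picked and blocks the column. The column therefore contributes a pick with probability at most $e^{-\ell/(25\Lambda)}\le K^{-2}$.

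Averaged over edges and priorities, the selection size is at most

$$2+\ell+8\Lambda+m\bigl(K^{-8}+\ell K^{-2}+K^{-2}\bigr)=O(\Lambda^2).$$

Fix edges attaining this bound, and take $g$ disjoint copies. ∎

## Appendix C: Limitations

The results assume exact arithmetic, ideal random variables, and fixed features. Retention bounds hold in expectation and count records. Thresholds and priorities are additional. The learner reads only selected records, so Lloyd iterations over the whole corpus are not covered.

Theorems 2 and 6 have polynomial-time constructions. The sets $\mathcal E$ and $\mathcal E_Q$ can be computed by branching on which pick to delete next, but this takes time exponential in $K$. The state identity (3) concerns $\mathcal E$. The larger set $R$ can still reflect records that were later deleted.

Theorem 6 treats requests chosen independently of the priorities. Adaptive requests can be served by one independent state per release, with its priorities hidden from the requester. We do not know whether the logarithmic factors in Corollary 4 and Theorem 8(c) can be removed.
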